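# Beyond $n^{-1/d}$: Exact Rates for the Quantile K-NN Fused Lasso on Piecewise Smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$-nearest-neighbor fused lasso estimates a conditional quantile or mean by penalizing total variation along a neighbor graph. Its known rate for $d$-dimensional covariates is $n^{-1/d}$, obtained with polylogarithmically many neighbors. We determine its exact rate, up to logarithmic factors, for functions that are smooth between piecewise smooth discontinuities. For $d\ge3$ this rate is polynomially faster than $n^{-1/d}$. It is $n^{-4/(3d+2)}$ for piecewise constant functions, $n^{-6/(5d+2)}$ for piecewise smooth functions with few near-critical points, and $n^{-8/(7d+2)}$ for general piecewise smooth functions. These rates are attained when $K$ grows as a power of $n$ and the penalty parameter is $K^{-1/2}$. For the quantile loss they require no moments of the errors. Matching lower bounds show that no other tuning does better, and that in the plane no tuning improves on $n^{-1/2}$.

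## 1. Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of a pair $(X,Y)$, where $Y$ is real and $X$ lies in a $d$-dimensional metric space $(\mathcal X,d_{\mathcal X})$. Fix $\tau\in(0,1)$. Write $F(t\mid x)$ for the conditional distribution function of $Y$ and $f^*(x)$ for its $\tau$-quantile, and put $\theta_i^*=f^*(x_i)$. The quantile $K$-NN fused lasso of Ye and Madrid Padilla (2021) is

$$\hat\theta\in\underset{\theta\in\mathbb R^n}{\arg\min}\ \sum_{i=1}^n\rho_\tau(y_i-\theta_i)+\lambda\|\nabla_G\theta\|_1. \tag{1}$$

Here $\rho_\tau(t)=(\tau-1\{t\le0\})t$ is the loss of Koenker and Bassett (1978), and $\|\nabla_G\theta\|_1$ is the total variation of $\theta$ along the $K$-NN graph $G$. We measure the error by

$$\mathrm{MSE}=\frac1n\sum_{i=1}^n(\hat\theta_i-\theta_i^*)^2\qquad\text{and}\qquad \Delta_n^2=\frac1n\sum_{i=1}^n\min\{|\hat\theta_i-\theta^*_i|,(\hat\theta_i-\theta_i^*)^2\}.$$

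Ye and Madrid Padilla proved that $\Delta_n^2$ is at most of order $n^{-1/d}$, up to logarithms, when $f^*$ is piecewise Lipschitz and $K$ is polylogarithmic. This is minimax optimal because the discontinuities may be rough at the spacing $n^{-1/d}$ of the sample. The functions that motivate the method, however, jump across hyperplanes, spheres and similar surfaces. How well does the estimator recover these, and how many neighbors should it use?

The existing analysis suggests that nothing can be gained. Its bounds grow with $\lambda\|\nabla_G\theta^*\|_1$, which has the same order for smooth and rough jump sets, and they deteriorate as $K$ increases. We show that the estimator itself behaves differently. Put

$$\varepsilon=(K/n)^{1/d},\qquad \kappa=\lambda K .$$

Thus $\varepsilon$ is the typical length of an edge, and $\kappa$ is the penalty carried by one vertex. For three classes of functions, indexed by $q=1,2,3$, we prove that when $d\ge3$ and $\log^2n\lesssim\kappa\le\min\{\sqrt K,1/\varepsilon\}$, the worst-case error is

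$$\frac{\varepsilon}{\kappa}+(\kappa\varepsilon)^{1+1/q} \tag{2}$$

up to logarithms. Tunings outside this range do not improve on the best value of (2). Optimizing gives the following rates.

| $q$ | Class | Optimal $K$, with $\lambda=K^{-1/2}$ | Rate |
|---|---|---|---|
| 1 | piecewise constant | $n^{2/(3d+2)}$ | $n^{-4/(3d+2)}$ |
| 2 | piecewise smooth, few near-critical points | $n^{2/(5d+2)}$ | $n^{-6/(5d+2)}$ |
| 3 | piecewise smooth | $n^{2/(7d+2)}$ | $n^{-8/(7d+2)}$ |

The jump set may be curved, may have corners, and may meet the boundary of the domain. The same results hold for the least squares $K$-NN fused lasso.

The upper bound rests on a division of the edges near each level surface of $f^*$. Transversal edges make up almost all of $\|\nabla_G\theta^*\|_1$, but their pulls on a vertex nearly cancel, so we need not pay for them. The few edges that are nearly tangent to the surface suffice to absorb both the noise and the random imbalance of the transversal edges. This uses two tangent directions, which is why $d\ge3$ is needed.

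### 1.1 Previous Work

Total variation denoising is due to Rudin, Osher and Fatemi (1992). On grids, Hütter and Rigollet (2016) and Sadhanala, Wang and Tibshirani (2016) established the rate $n^{-1/d}$ over bounded variation classes. Madrid Padilla and Chatterjee (2022) extended it to the quantile loss. For scattered data, the rate was proved for the least squares $K$-NN fused lasso by Madrid Padilla et al. (2020), for (1) by Ye and Madrid Padilla (2021), and for several geometric graphs by Hu, Green and Tibshirani (2022). These three papers are the closest to ours.

Faster rates are known on the planar grid for images that are constant on axis-parallel rectangles (Chatterjee and Goswami, 2021). They use the alignment of the jumps with the grid. Recent pointwise work includes the min-max representations of Ghoshal and Chatterjee (2026) and Chatterjee and Ghoshal (2026), and the planar bounds of Zhang (2026). Continuum limits of graph total variation and of graph cuts are studied by García Trillos (2019) and García Trillos, Murray and Thorpe (2022). We know of no earlier rate faster than $n^{-1/d}$ for the $K$-NN fused lasso in the presence of a jump.

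We use several established ideas. Problems such as (1) decompose into minimum cuts (Hochbaum, 2001; Chan and Esedoglu, 2005; Chambolle and Darbon, 2009). A subgradient of total variation with small norm controls the bias of continuum denoising (Burger and Osher, 2004; Chambolle et al., 2017). Orienting pairs of points by a foliation is the calibration of nonlocal perimeters of Cabré (2020) and Pagliari (2020). Embedding a grid in a neighbor graph goes back to von Luxburg, Radl and Hein (2014). The new elements are the division of the edges, the treatment of the random divergence of the calibration, and the lower bounds.

### 1.2 Outline of the Paper

Section 2 defines the estimators. Section 3 explains the roles of $K$ and $\lambda$. Section 4 states the assumptions and the theorems, Section 5 gives examples, and Section 6 concludes. All proofs are in the appendices.

## 2. Quantile K-NN Fused Lasso

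The graph $G$ has vertices $1,\dots,n$. We write $i\sim j$ if one of $x_i,x_j$ is among the $K$ nearest neighbors of the other, with ties broken lexicographically. The penalty is $\|\nabla_G\theta\|_1=\sum_{i\sim j}|\theta_i-\theta_j|$, with each edge counted once. For a set of vertices $A$ we put $\mathrm{cut}(A)=\|\nabla_G1_A\|_1$. If (1) has several solutions, $\hat\theta$ is any measurable choice.

Ye and Madrid Padilla predict at a new point $x$ by averaging the fitted values over the set $\mathcal N_K(x)$ of its $K$ nearest sample points. An average spreads a jump over a band of width $\varepsilon$, which is costly when $K$ is large. We therefore use

$$\hat f(x)=\mathrm{median}\{\hat\theta_j:\ j\in\mathcal N_K(x)\}. \tag{3}$$

### 2.1 Comparison with the least squares estimator

The estimator of Madrid Padilla et al. (2020) replaces $\rho_\tau(t)$ in (1) by $t^2/2$, up to a rescaling of $\lambda$. Its target $f^*$ is the conditional mean. Our proofs treat the two losses together through the score

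$$\psi_t(y)=\begin{cases}1\{y\le t\}-\tau&\text{for the quantile loss,}\\ t-y&\text{for the squared loss.}\end{cases}$$

Everything below applies to both.

## 3. Level Sets and the Choice of Tuning Parameters

For every $t$, the set $A_t=\{i:\hat\theta_i>t\}$ minimizes

$$E_t(A)=\sum_{i\in A}\psi_t(y_i)+\lambda\,\mathrm{cut}(A); \tag{4}$$

see Lemma 1. This suggests the following explanation of (2), which the proofs do not rely on.

A vertex at distance $h\ll\varepsilon$ from a jump has about $Kh/\varepsilon$ more neighbors on its own side than on the other. Their net pull is $\kappa h/\varepsilon$. It overrules a misleading response once $h\gg\varepsilon/\kappa$, which gives the first term of (2).

The neighbor counts also fluctuate by $\sqrt K$. Vertices within $\varepsilon/\sqrt K$ of the jump can therefore be pulled to the wrong side however large $\lambda$ is. So nothing is gained beyond $\lambda=K^{-1/2}$.

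Finally, on large scales the penalty acts as $\kappa\varepsilon$ times the continuum total variation. This shrinks jumps and flattens extrema, which gives the second term of (2).

The rule $\lambda=K^{-1/2}$ leaves one parameter to tune. Every optimal $K$ in the table is at most of order $n^{2/11}$, so the graph has $O(n^{13/11})$ edges.

## 4. Theoretical Analysis

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the open Euclidean ball, $x^{(1)}$ for the first coordinate of $x$, and $L=\log n$. Fix $M\ge1$. Constants $c,C,C_0,\dots$ are positive and depend only on $d$, $M$ and $\tau$, and in Theorem 2 also on the error law. The sample size $n$ is assumed to exceed such a constant. We identify $\mathcal X$ with $[0,1]^d$ through a chart, which the estimator does not need to know.

**Definition 1.** Let $S\subset\mathcal X$ and $B=B(x,r)$ with $x\in\mathcal X$.

- The ball is *pure* for $S$ if $B\cap\mathcal X$ lies in $S$ or is disjoint from $S$.
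- It is *split* if $B\subset\mathcal X$ and, in some orthonormal coordinates $u=(u',u_d)$,
$$B\cap\{u_d>g(u')\}\subset B\cap S\subset\{u_d\ge g(u')\}.$$
Here $g$ is defined on the projection of $B$, $|\nabla g|\le1$, and $\nabla g$ is $(1/r)$-Lipschitz.
- It is *regular* if it is pure or split.

**Assumption 1 (Piecewise smoothness).** There are a partition of $\mathcal X$ into finitely many Borel pieces and a set $\Sigma\subset\mathcal X$ with the following properties.

(a) On each piece, $f^*$ agrees with a function $\phi:\mathbb R^d\to\mathbb R$ for which $|\phi|$, $|\nabla\phi|$ and the Lipschitz constant of $\nabla\phi$ are at most $M$.

(b) For every $r>0$, the points $x\in\mathcal X$ for which $B(x,r)$ meets more than one piece have volume at most $Mr$. The points of $\mathcal X$ within distance $r$ of $\Sigma$ have volume at most $Mr^2$.

(c) If $x\in\mathcal X$ and $r\le\min\{\mathrm{dist}(x,\Sigma),1\}/M$, then $B(x,r)$ meets at most two pieces and is regular for each of them.

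The set $\Sigma$ collects the corners, the junctions of several pieces, and the places where a jump meets $\partial\mathcal X$. We use three nested classes:

- $\mathcal C_3$ consists of all functions satisfying Assumption 1.
- $\mathcal C_2$ requires in addition that, for all $r>0$, the points of non-constant pieces where $|\nabla\phi|\le r$ have volume at most $Mr$.
- $\mathcal C_1$ requires each $\phi$ to be constant.

**Assumption 2 (Errors).** For the quantile loss, $|F(t\mid x)-\tau|\ge M^{-1}\min\{|t-f^*(x)|,1\}$ for all $t$ and $x$. For the squared loss, $Y-f^*(X)$ is conditionally sub-Gaussian with parameter at most $M$.

The quantile condition follows from the density lower bound of Ye and Madrid Padilla (2021). It allows heteroscedastic errors with no moments.

**Assumption 3 (Design).** The density $p$ of $X$ is $M$-Lipschitz, and $M^{-1}\le p\le M$.

**Assumption 4 (Metric).** There are norms $\|\cdot\|_x$, $x\in\mathcal X$, such that $d_{\mathcal X}(u,v)$ and $\|u-v\|_x$ both lie between $M^{-1}|u-v|$ and $M|u-v|$, and

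$$\big|d_{\mathcal X}(u,v)-\|u-v\|_x\big|\le M|u-v|\,(|u-x|+|v-x|).$$

This holds if $d_{\mathcal X}(u,v)=\|T(u)-T(v)\|$ for a bi-Lipschitz map $T$ into a normed space with Lipschitz derivative. The covariates may thus lie on an unknown curved surface in a space of any dimension. Assumptions 3 and 4 ask for one more derivative than the earlier theory. It makes the neighborhood of a point nearly symmetric.

Our first result is the upper bound.

**Theorem 1.** *Let $d\ge3$ and $f^*\in\mathcal C_q$, and let Assumptions 2–4 hold. Suppose that*

$$C_0L^2\le\kappa\le\min\{\sqrt K,1/\varepsilon\}. \tag{5}$$

*Then there is an event $\Omega$ of probability at least $1-1/n$ such that*

$$\mathbb E[\mathrm{MSE}\cdot1_\Omega]\le CL^5\Big\{\frac\varepsilon\kappa+(\kappa\varepsilon)^{1+1/q}\Big\}.$$

*In particular, define*

$$K_q=n^{\frac{2}{(2q+1)d+2}},\qquad r_{n,q}=n^{-\frac{2q+2}{(2q+1)d+2}}.$$

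*Then $K=\lceil K_q\rceil$ and $\lambda=K^{-1/2}$ give $\mathrm{MSE}=O_{\mathbb P}(r_{n,q}\log^5n)$.*

The bound is on the squared error itself, even for Cauchy errors. The next theorem shows that it is sharp, already for the smaller loss $\Delta_n^2$. It uses the functions

$$f_1(x)=1\{x^{(1)}>1/2\},\qquad f_2(x)=f_1(x)+x^{(1)},\qquad f_3(x)=f_1(x)+w^2\sin(x^{(1)}/w).$$

Here $w$ is $c_*\min\{\kappa\varepsilon,1\}^{1/q}$ rounded down to a power of two, and $c_*\le1/4$ is a small constant. We have $f_q\in\mathcal C_q$ once $M$ is large in terms of $d$.

**Theorem 2.** *Let $d\ge2$, let $X$ be uniform on $[0,1]^d$, and let the metric be Euclidean. Let the errors be independent of $X$. For the quantile loss, let them have a bounded, continuous, positive density. For the squared loss, let them be standard Gaussian. Each of the following holds with probability at least $1-1/n$.*

*(a) If $f^*=f_q$ and $K\le n/L^{2d}$, then $\Delta_n^2\ge c\,\varepsilon\min\{1,\ \kappa^{-1}+K^{-1/2}\}$.*

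*(b) If in addition $K\ge C_0L$ and $\kappa\ge C_0L^2$, then $\Delta_n^2\ge c\min\{\kappa\varepsilon,1\}^{1+1/q}$.*

*(c) For any $1\le K<n$ and $\lambda>0$, and a suitable $f^*\in\{f_1,f_q\}$, we have $\Delta_n^2\ge c\,r_{n,q}$.*

*For $q=1$ the bounds hold simultaneously for all $K$ and $\lambda$, so they apply to every data-driven tuning.*

Part (a) gives $\Delta_n^2\ge cn^{-1/d}K^{1/d-1/2}$. Polynomially many neighbors are therefore necessary to improve the exponent $1/d$. For $d=2$ we have $r_{n,q}=n^{-1/2}$, and no improvement is possible.

The faster rates also hold at new points.

**Theorem 3.** *In the setting of Theorem 1, the predictor (3) satisfies*

$$\mathbb E\Big[1_\Omega\int(\hat f-f^*)^2p\Big]\le CL^6\Big\{\frac\varepsilon\kappa+(\kappa\varepsilon)^{1+1/q}\Big\}.$$

**Remark 1.** There is no conflict with the lower bound $n^{-1/d}$ for piecewise Lipschitz functions (Castro, Willett and Nowak, 2005), which uses rough boundaries. For a boundary of Hölder smoothness $\beta$, the minimax rate is $n^{-\beta/(\beta+d-1)}$ (Korostelev and Tsybakov, 1993). This is $n^{-1/d}$ for $\beta=1$ and $n^{-2/(d+1)}$ for $\beta=2$. For $d\ge3$, Theorems 1 and 2 place the $K$-NN fused lasso strictly between the two. It benefits from smooth boundaries, but no tuning makes it minimax optimal for them.

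## 5. Examples

Assumption 1(b) and (c) hold for partitions into finitely many polytopes, and for partitions by disjoint closed $C^2$ hypersurfaces in the interior of the cube. If each $\phi$ is constant, or is $C^2$ with only nondegenerate critical points, then $f^*\in\mathcal C_2$ for some $M$.

Three of the four simulation scenarios of Ye and Madrid Padilla (2021) are planar. In the plane, Theorem 2 shows that a single straight jump can already hold the error at $n^{-1/2}$.

Their fourth scenario has $d=5$, a jump across a hyperplane, and $t_3$ errors whose scale is linear in $x$ and at most one. Assumptions 1–4 hold there. The median is piecewise constant, so its rate improves from $n^{-1/5}$ to $n^{-4/17}$. Every other quantile is piecewise linear with nonzero gradient, and its rate improves to $n^{-2/9}$.

## 6. Conclusion

We have found how the error of the $K$-NN fused lasso depends on both of its tuning parameters when the discontinuities are piecewise smooth. In three or more dimensions, a larger neighborhood locates a jump more precisely than the spacing of the sample. The resulting rates beat $n^{-1/d}$ by a power of $n$ and cannot be improved by tuning. Our bounds are asymptotic, and we have not optimized their logarithmic factors. We have also not shown that a data-driven criterion such as BIC selects the optimal $K$.

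## Appendix A. General Lemmas

Put $I=[-M-1,M+1]$, $S_t=\{f^*>t\}$, $m_t(x)=\mathbb E[\psi_t(Y)\mid X=x]$ and $\xi_i=\psi_t(y_i)-m_t(x_i)$. Given the design, the $\xi_i$ are independent, centered and sub-Gaussian with a constant parameter. By Assumption 2, $m_t(x)\ge0$ when $t\ge f^*(x)$, $m_t(x)\le0$ when $t<f^*(x)$, and

$$|m_t(x)|\ge c\,|t-f^*(x)|\qquad(t\in I). \tag{6}$$

**Lemma 1.** *For every solution $\hat\theta$ and every $t$, the set $A_t$ minimizes (4).*

*Proof.* By optimality, there are subgradients $v_i$ of the loss terms at $\hat\theta_i$ and antisymmetric numbers $\omega_{ij}\in[-1,1]$ such that $v_i+\lambda\sum_{j\sim i}\omega_{ij}=0$. Moreover $\omega_{ij}=1$ whenever $\hat\theta_i>\hat\theta_j$. Hence $\lambda\,\mathrm{cut}(A)\ge-\sum_{i\in A}v_i$ for every $A$, with equality for $A_t$.

The right derivative of the $i$th loss term at $t$ is $\psi_t(y_i)$. So $v_i\ge\psi_t(y_i)$ on $A_t$, and $v_i\le\psi_t(y_i)$ off $A_t$. Therefore

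$$E_t(A)\ge\sum_{i\in A}\{\psi_t(y_i)-v_i\}\ge\sum_{i\in A_t}\{\psi_t(y_i)-v_i\}=E_t(A_t).\qquad\square$$

The next lemma is a form of the classical bound on planar Haar coefficients by total variation (Cohen et al., 1999). A *sheet* is a set of vertices arranged in an $\ell\times\ell$ array of cells, where $\ell$ is a power of two and each cell has between $cm$ and $Cm$ vertices. Let $\mathrm{TV}(u)$ be the sum of $|u_i-u_j|$ over pairs in the same cell or in adjacent cells.

**Lemma 2.** *Suppose that $|\eta_i|\le\alpha$ on a sheet, and that $|\sum_{i\in Q}\eta_i|\le\alpha mk$ for every dyadic square $Q$ of $k\times k$ cells. Then for all $u$,*

$$\Big|\sum_i\eta_iu_i\Big|\le C\alpha\Big\{\frac{\log(2\ell)}{m}\mathrm{TV}(u)+\frac1\ell\sum_i|u_i|\Big\}.$$

*Proof.* Let $\bar u_Q$ be the mean of $u$ on $Q$, and let $\mathrm{TV}_Q$ be the variation inside $Q$. Join each pair $i,j\in Q$ by a path along a row of cells and then a column, through a uniformly chosen vertex of each intermediate cell. Join pairs in the same cell directly.

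Two given adjacent cells lie on the routes of $O(k^3)$ pairs of cells. For each such pair, $O(m^2)$ paths are spread evenly over at least $cm^2$ edges. Thus $\sum_{i,j\in Q}|u_i-u_j|\le Ck^3\mathrm{TV}_Q(u)$, and so

$$\sum_{i\in Q}|u_i-\bar u_Q|\le C\frac km\mathrm{TV}_Q(u).$$

Write $u_i$ as the mean over the sheet, plus the increments $\bar u_Q-\bar u_{Q'}$ over dyadic squares $Q\ni i$ with parent $Q'$, plus the deviation from the mean of its cell.

- The overall mean contributes at most $C\alpha\ell^{-1}\sum|u_i|$.
- The increment at $Q$ contributes at most $\alpha mk\cdot C(mk^2)^{-1}(k/m)\mathrm{TV}_{Q'}(u)=C\alpha\,\mathrm{TV}_{Q'}(u)/m$.
- The deviations within cells contribute at most $C\alpha\,\mathrm{TV}(u)/m$.

Summing over the $\log_2\ell$ levels gives the claim. $\square$

**Lemma 3.** *Let $f^*\in\mathcal C_q$ and $r>0$.*

*(a) The pairs $(x,t)\in\mathcal X\times I$ for which $B(x,r)$ is not pure for $S_t$ have measure at most $Cr$.*

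*(b) The pairs for which $B(x,r)$ is not regular for $S_t$ lie in a Borel set $Z_r$ of measure at most $Cr^2$. The projection of $Z_r$ on $\mathcal X$ has volume at most $Cr^{3-q}$.*

*Proof.* For (a), the oscillation of $f^*$ on $B(x,r)\cap\mathcal X$ is at most $2Mr$, except for a set of $x$ of volume at most $Mr$.

For (b), take $Z_r=\mathcal X\times I$ if $r>1/M$. Otherwise, put in $Z_r$ all pairs with $\mathrm{dist}(x,\Sigma)<Mr$. These $x$ have volume $O(r^2)$. Assumption 1(c) applies to every other $B=B(x,r)$. If $q=1$, then $S_t$ is a union of pieces, so $B$ is regular and we are done. For $q=2,3$ there are two cases.

*Case 1: $B$ meets two pieces or leaves $\mathcal X$.* Such $x$ have volume $O(r)$. If $|t-\phi(x)|>Mr$ for each of the at most two relevant functions $\phi$, then $S_t$ agrees on $B$ with a union of pieces, and $B$ is regular. Add the remaining $t$ to $Z_r$. They have length $O(r)$.

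*Case 2: $B$ lies in one piece.* If $\phi$ is constant, then $B$ is pure. Suppose next that $|\nabla\phi(x)|\ge C'r$ with $C'$ large, and take the last coordinate along $\nabla\phi(x)$. On $B(x,4r)$, the gradient stays within $|\nabla\phi(x)|/10$ of $\nabla\phi(x)$. If $\phi$ does not take the value $t$ in $B$, then $B$ is pure. If it does, the implicit function theorem represents $\{\phi=t\}$ as a graph over the projection of $B$. This graph has $|\nabla g|\le1$ and $\mathrm{Lip}(\nabla g)\le C/|\nabla\phi(x)|\le1/r$, so $B$ is split.

If instead $|\nabla\phi(x)|<C'r$, then $B$ is pure unless $|t-\phi(x)|\le Cr^2$. Add these pairs to $Z_r$. For $q=2$, such $x$ have volume $O(r)$. $\square$

## Appendix B. The K-NN Graph

We say that an event holds *w.h.p.* if it fails with probability at most $n^{-a}$, where $a$ can be made as large as needed by adjusting the constants. Intersections of polynomially many such events hold w.h.p.

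It suffices to prove such statements when the design is a Poisson process of intensity $np$, with independent responses. Indeed, this process has exactly $n$ points with probability at least $cn^{-1/2}$, and it is then distributed as the original sample. In the Poisson model, we compute expectations and union bounds over sample points with the Mecke formula (Last and Penrose, 2017).

Let $K\ge C_0L$. By Chernoff's inequality, w.h.p. every cube of a grid with mesh of order $\varepsilon$ contains of order $K$ points. Since $d_{\mathcal X}$ is comparable to the Euclidean metric, the following holds w.h.p.

**(G)** Sample points within distance $c_1\varepsilon$ are adjacent. Every edge has length at most $C_1\varepsilon$, and every degree is at most $CK$. The $K$ nearest neighbors of any $x\in\mathcal X$ lie in $B(x,C_1\varepsilon)$.

Divide $\mathcal X$ into $\ell^d$ *standard cubes*, where $\ell\asymp1/\varepsilon$ is a power of two. Take $\ell$ large enough that the union of two adjacent cubes has diameter at most $c_1\varepsilon$.

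**Lemma 4.** *Let $d\ge2$ and $K\ge C_0L$, and fix $t$. W.h.p., for all $u$,*

$$\Big|\sum_i\xi_iu_i\Big|\le\frac{CL^{3/2}}K\|\nabla_Gu\|_1+C\sqrt L\,\varepsilon\sum_i|u_i|.$$

*Proof.* Group the standard cubes into sheets by fixing all but the first two coordinates. Sub-Gaussian tail bounds give the hypotheses of Lemma 2 with $m=K$ and $\alpha=C\sqrt L$. Sum over the sheets. $\square$

The next lemma expresses the cancellation among transversal edges.

**Lemma 5.** *Let $K\ge C_0L$, and let $B(x,R)\subset\mathcal X$ with $C\varepsilon\le R\le1$. Let $s$ be a function on this ball such that $1\le|\nabla s|\le2$ and $\nabla s$ is $(1/R)$-Lipschitz. For $h\ge0$ put*

$$\sigma(x,x')=\mathrm{sign}\{s(x)-s(x')\}\,1\{|s(x)-s(x')|>h\}.$$

*Add $x$ to the Poisson design, and let $D(x)$ be the sum of $\sigma(x,x_j)$ over its neighbors within distance $C_1\varepsilon$. Then $|\mathbb ED(x)|\le CK\varepsilon/R$, and w.h.p.*

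$$|D(x)|\le C\big(K\varepsilon/R+\sqrt{KL}\big).$$

*Proof.* All displacements $v$ below satisfy $|v|\le C_1\varepsilon$. We have $s(x+v)-s(x)=\nabla s(x)\cdot v+O(\varepsilon^2/R)$. Hence $\sigma(x,x+v)$ agrees with an odd function $\sigma_0(v)$ outside two slabs of width $O(\varepsilon^2/R)$. The slabs contain $O(K\varepsilon/R)$ points in expectation.

Let $\pi(v)$ be the probability that $x$ and $x+v$ are adjacent when both are added to the design. Let $\pi_0(v)$ be the same probability for the constant intensity $np(x)$ on $\mathbb R^d$ and the norm $\|\cdot\|_x$. The function $\pi_0$ is even. Put

$$V(v)=np(x)\,\mathrm{vol}\{v':\|v'\|_x\le\|v\|_x\}.$$

Within distance $C\varepsilon$ of $x$, the two intensities and the two metrics agree up to factors $1+O(\varepsilon)$. Take $\vartheta=C\varepsilon$, and couple both processes between two processes of constant intensities $(1\pm\vartheta)np(x)$. For an endpoint of the pair $\{x,x+v\}$, let $N^\pm$ count the points of these two processes in the $\|\cdot\|_x$-balls of radii $(1\pm\vartheta)\|v\|_x$ around it. Then $N^\pm$ is Poisson with mean $(1\pm\vartheta)^{d+1}V(v)$.

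In both models, the number of points that this endpoint ranks before the other endpoint lies between $N^-$ and $N^+$. Thus

$$|\pi(v)-\pi_0(v)|\le2\{\mathbb P(N^-<K)-\mathbb P(N^+<K)\}.$$

The map $V$ sends the measure $np(x)\,dv$ on $\mathbb R^d$ to Lebesgue measure on $(0,\infty)$. Also $\int_0^\infty\mathbb P(\mathrm{Poisson}(u)<K)\,du=K$. Therefore

$$np(x)\int|\pi-\pi_0|\,dv\le2K\{(1-\vartheta)^{-d-1}-(1+\vartheta)^{-d-1}\}\le CK\varepsilon .$$

It follows that $\mathbb ED(x)=np(x)\int\sigma_0\pi_0\,dv+O(K\varepsilon/R)$. The integral vanishes, which proves the first claim.

For the second claim, put $\Delta=C(K\varepsilon+\sqrt{KL})$. By Poisson tail bounds for $N^\pm$, w.h.p. every point with $V(x_j-x)\le K-\Delta$ is among the $K$ nearest neighbors of $x$. Likewise, no point with $V(x_j-x)\ge K+\Delta$ contributes to $D(x)$. W.h.p. only $O(\Delta)$ points lie between these thresholds.

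So $D(x)$ is within $O(\Delta)$ of the sum of $\sigma(x,x_j)$ over the points of a fixed set that is symmetric about $x$ and has expected count $O(K)$. This sum has mean $O(K\varepsilon/R)$. By Bernstein's inequality, it is w.h.p. within $C\sqrt{KL}$ of its mean. $\square$

## Appendix C. Theorem 1

### C.1 Notations

Assume (5). It implies $K\ge C_0^2L^4$, $\lambda\le K^{-1/2}$ and $\varepsilon\le1/(C_0L^2)$. Fix $t\in I$, and let $a_i^*=1\{\theta^*_i>t\}$.

*Patches.* Let $R(x)$ be half the supremum of the radii $r\le1$ for which $B(x,r)$ is regular for $S_t$. Set $R(x)=0$ if there is no such radius. Sub-balls of regular balls are regular, so $R$ is $\frac12$-Lipschitz.

Put $c_0=1/(40\sqrt d)$, and let $C_2$ be large. In $\{R\ge C_2\varepsilon\}$, choose a maximal family of points $z_k$ such that the balls $B(z_k,c_0R_k)$ are disjoint, where $R_k=R(z_k)$. The balls $B(z_k,3c_0R_k)$ cover $\{R\ge C_2\varepsilon\}$. On $B_k=B(z_k,R_k)$ we have $R\asymp R_k$, so the $B_k$ have bounded overlap.

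Let $\chi_k$ be a $(C/R_k)$-Lipschitz cutoff that equals one on $B(z_k,3c_0R_k)$ and vanishes outside $B(z_k,4c_0R_k)$. Put

$$\varphi_k=\frac{\chi_k}{\max\{1,\sum_l\chi_l\}}.$$

Then $\varphi_k$ is $(C/R_k)$-Lipschitz, and $\sum_k\varphi_k\le1$ with equality on $\{R\ge C_2\varepsilon\}$. Define

$$P_t=\sum_{k:\ B_k\text{ not pure}}R_k^{d-1}.$$

*Boxes.* If $B_k$ is not pure, it is split. Put $s(u)=u_d-g(u')$. The chart $u\mapsto(u',s(u))$ preserves volume, and it and its inverse are $2$-Lipschitz. Let $U_k$ be the preimage of the cube of side $20c_0R_k$ centered at the image of $z_k$.

If $B_k$ is pure, use the identity chart and $s(u)=u_d$. Let $U_k\subset\mathcal X$ be an axis-parallel cube of the same side that contains $B(z_k,5c_0R_k)\cap\mathcal X$.

In both cases $U_k$ contains $B(z_k,5c_0R_k)\cap\mathcal X$ and lies within distance $R_k/2$ of $z_k$. For large $C_2$, property (G) shows that every edge touching the support of $\varphi_k$ has both ends in $U_k$.

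*Tangent and transversal edges.* For a large constant $C_3$, put

$$m=C_3L^2/\lambda,\qquad h=m\varepsilon/K=C_3L^2\varepsilon/\kappa .$$

An edge with both ends in $U_k$ is *tangent* if $|s(x_i)-s(x_j)|\le h$, and *transversal* otherwise. Let $H_k$ be the set of tangent edges. If $B_k$ is not pure, define $\sigma_{ij}=\sigma(x_i,x_j)$ and $D_i=D(x_i)$ as in Lemma 5. If it is pure, put $\sigma_{ij}=0$ and $D_i=0$.

### C.2 Auxiliary lemmas for Proof of Theorem 1

**Lemma 6.** *W.h.p. the following hold for every $k$.*

*(a) For all $u$ supported on the sample points of $U_k$,*

$$\Big|\sum_i(\xi_i+\lambda D_i)u_i\Big|\le\lambda\sum_{\{i,j\}\in H_k}|u_i-u_j|+C\sqrt L\,\frac{\kappa\varepsilon}{R_k}\sum_i|u_i|.$$

*(b) We have $\lambda\sum_{\{i,j\}\in H_k}|a_i^*-a_j^*|\le CL^4n(\varepsilon/\kappa)R_k^{d-1}$. The left side is zero if $B_k$ is pure.*

*Proof.* We work in the Poisson model. In the chart, divide each of the first $d-1$ sides of $U_k$ into $\ell\asymp R_k/\varepsilon$ equal parts, where $\ell$ is a power of two. Divide the last side into equal parts of length between $h/2$ and $h$. Each resulting cell has expected count of order $n\varepsilon^{d-1}h=m$. W.h.p. every count lies between $cm$ and $Cm$, with constants independent of $C_3$.

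We take $\ell\varepsilon/R_k$ to be large, and $C_0$ to be large in terms of $C_3$. Then two adjacent cells have joint diameter at most $c_1\varepsilon$. Form sheets by fixing all cell indices except the first two. Since $d\ge3$, the function $s$ varies by at most $h$ on a sheet. By (G), every pair counted by $\mathrm{TV}$ in Lemma 2 is a tangent edge.

*Part (a).* By Lemma 5 and $\lambda\sqrt K\le1$, w.h.p. all sample points of $U_k$ satisfy

$$|\xi_i+\lambda D_i|\le C\big(\sqrt L+\kappa\varepsilon/R_k\big). \tag{7}$$

This proves (a) if $R_k\le\kappa\varepsilon$, so assume $R_k>\kappa\varepsilon$.

For a cell $\mathsf c$, let $N_{\mathsf c}$ be its number of points, and let $W_{\mathsf c}=\sum_{x_i\in\mathsf c}(\xi_i+\lambda D_i)$. Lemma 5 gives

$$|\mathbb EW_{\mathsf c}|\le Cm\kappa\varepsilon/R_k.$$

By (7), $|W_{\mathsf c}|\le C\sqrt L\,m$ w.h.p. Since $\mathbb EW_{\mathsf c}^2\le Cn^4$, truncating $W_{\mathsf c}$ at this level changes its mean by at most one.

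The variable $W_{\mathsf c}$ depends only on the data within distance $C\varepsilon$ of $\mathsf c$. The cells of a sheet therefore fall into a bounded number of classes, each consisting of independent variables. Apply Hoeffding's inequality to the truncated variables of each class. W.h.p., every dyadic square $Q$ of $j\times j$ cells satisfies

$$\Big|\sum_{\mathsf c\subset Q}(W_{\mathsf c}-\mathbb EW_{\mathsf c})\Big|\le CLmj.$$

For $x_i\in\mathsf c$, put $\eta_i=\xi_i+\lambda D_i-\mathbb EW_{\mathsf c}/N_{\mathsf c}$. These numbers satisfy the hypotheses of Lemma 2 with $\alpha=CL$, where $C$ does not depend on $C_3$.

In the conclusion of Lemma 2, the coefficient of $\mathrm{TV}(u)$ is at most $CL^2/m$. This is at most $\lambda$ for large $C_3$. The coefficient of $\sum|u_i|$ is at most $CL\varepsilon/R_k\le C\kappa\varepsilon/R_k$. The subtracted terms $\mathbb EW_{\mathsf c}/N_{\mathsf c}$ are also $O(\kappa\varepsilon/R_k)$. Summing over the sheets proves (a).

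*Part (b).* If $B_k$ is pure, $a^*$ is constant on $U_k$. Otherwise, both ends of a tangent edge with $a_i^*\ne a_j^*$ satisfy $|s|\le h$. There are $O((R_k/\varepsilon)^{d-1})$ cells that meet this layer, and each is within distance $C_1\varepsilon$ of a bounded number of the others. The left side is therefore at most

$$C\lambda m^2(R_k/\varepsilon)^{d-1}\le CL^4n(\varepsilon/\kappa)R_k^{d-1}.\qquad\square$$

**Lemma 7.** *Put $b_t(x)=b/\max\{R(x),\varepsilon\}$, where $b=C\sqrt L\,\kappa\varepsilon$. W.h.p., for every $a\in\{0,1\}^n$ and $\delta=a-a^*$,*

$$\sum_i\xi_i\delta_i+\lambda\big(\|\nabla_Ga\|_1-\|\nabla_Ga^*\|_1\big)\ge-\sum_ib_t(x_i)|\delta_i|-CL^4n\frac\varepsilon\kappa P_t. \tag{8}$$

*Proof.* Write $\Gamma_{ij}=|a_i-a_j|-|a_i^*-a_j^*|$. Fix $k$, and put

$$\varphi_i=\varphi_k(x_i),\qquad\varphi_{ij}=\frac{\varphi_i+\varphi_j}2,\qquad u_i=\varphi_i\delta_i.$$

The share of patch $k$ in the left side of (8) is

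$$T_k=\sum_i\xi_iu_i+\lambda\sum_{i\sim j}\varphi_{ij}\Gamma_{ij}.$$

On a transversal edge, $|a_i^*-a_j^*|=\sigma_{ij}(a_i^*-a_j^*)$, and so

$$\Gamma_{ij}\ge\sigma_{ij}(\delta_i-\delta_j).$$

On a tangent edge, the triangle inequality gives

$$\Gamma_{ij}\ge|\delta_i-\delta_j|-2|a_i^*-a_j^*|.$$

On every edge,

$$\varphi_{ij}(\delta_i-\delta_j)=(u_i-u_j)-\tfrac12(\varphi_i-\varphi_j)(\delta_i+\delta_j),\qquad|\varphi_i-\varphi_j|\le C\varepsilon/R_k.$$

Antisymmetry gives $\sum_{i\sim j}\sigma_{ij}(u_i-u_j)=\sum_iD_iu_i$. Since degrees are at most $CK$, we obtain

$$T_k\ge\sum_i(\xi_i+\lambda D_i)u_i+\lambda\sum_{H_k}|u_i-u_j|-2\lambda\sum_{H_k}|a_i^*-a_j^*|-\frac{C\kappa\varepsilon}{R_k}\sum_{x_i\in U_k}|\delta_i|.$$

Apply Lemma 6 and sum over $k$. The boxes have bounded overlap, and $R\asymp R_k\ge\varepsilon$ on $U_k$. So $\sum_kT_k$ satisfies the lower bound in (8).

What remains of the left side of (8) carries the weight $1-\sum_k\varphi_k$. It involves only vertices with $R(x_i)\le(C_2+C_1)\varepsilon$. Since $\Gamma_{ij}\ge-|\delta_i|-|\delta_j|$, this remainder is at least $-C(\sqrt L+\kappa)$ times the sum of $|\delta_i|$ over those vertices. Enlarging the constant in $b$ absorbs it. $\square$

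### C.3 Proof of Theorem 1

*Step 1: the fitted values are bounded.* At $t=M+1$ we have $m_t\ge1/M$. By Lemma 4 and (5), w.h.p. $E_t(A)>0=E_t(\emptyset)$ for every nonempty $A$. Lemma 1 then gives $A_t=\emptyset$. The same argument for complements shows that $A_{-M-1}$ contains every vertex. Let $\Omega$ be the resulting event, on which all $\hat\theta_i$ lie in $I$.

Put $\delta_i(t)=1\{\hat\theta_i>t\}-1\{\theta_i^*>t\}$. On $\Omega$,

$$\mathrm{MSE}=\frac2n\int_I\sum_i|t-\theta_i^*|\,|\delta_i(t)|\,dt. \tag{9}$$

*Step 2: one level.* Fix $t\in I$. Lemma 1 gives $E_t(A_t)\le E_t(\{i:\theta_i^*>t\})$. Also $m_t(x_i)\delta_i=|m_t(x_i)||\delta_i|$. By (6) and Lemma 7, w.h.p.

$$2c\sum_i|t-\theta_i^*||\delta_i|\le\sum_ib_t(x_i)|\delta_i|+CL^4n\frac\varepsilon\kappa P_t.$$

Consequently

$$\frac cn\sum_i|t-\theta_i^*||\delta_i|\le\frac1n\sum_i\big(b_t(x_i)-c|t-\theta_i^*|\big)_++CL^4\frac\varepsilon\kappa P_t. \tag{10}$$

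The left side is always bounded. So the exceptional event adds at most $n^{-2}$ to its expectation, which is negligible.

*Step 3: integration over the levels.* Let $r$ range over the $O(L)$ numbers $2^j\varepsilon\le1$ with $j\ge0$.

Suppose that $B_k$ is not pure and $r\le R_k<2r$. Then $B(x,4r)$ is not pure for any $x\in B(z_k,c_0R_k)$. These small balls are disjoint and lie in $\mathcal X$. Hence

$$P_t\le C\sum_rr^{-1}\mathrm{vol}\{x:B(x,4r)\text{ is not pure for }S_t\}.$$

By Lemma 3(a), the right side integrates over $I$ to at most $CL$.

Next, if $r\le\max\{R(x),\varepsilon\}<2r$, then $b_t(x)\le b/r$ and $(x,t)\in Z_{4r}$. Therefore

$$\big(b_t(x)-c|t-f^*(x)|\big)_+\le\sum_r\frac br\,1\Big\{(x,t)\in Z_{4r},\ |t-f^*(x)|\le\frac b{cr}\Big\}.$$

By the two bounds in Lemma 3(b), the term with index $r$ integrates over $\mathcal X\times I$ to at most

$$C\min\{br,\ b^2r^{1-q}\}\le C(br)^{1-1/q}(b^2r^{1-q})^{1/q}=Cb^{1+1/q}.$$

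Take expectations in (10) and use (9). This gives

$$\mathbb E[\mathrm{MSE}\cdot1_\Omega]\le CL^5\varepsilon/\kappa+CL^2(\kappa\varepsilon)^{1+1/q}.$$

Finally, let $K\asymp K_q$ and $\kappa=\sqrt K$. Then $\varepsilon\asymp K_q^{-(2q+1)/2}$ and (5) holds. Both $\varepsilon/\kappa$ and $(\kappa\varepsilon)^{1+1/q}$ have order $K_q^{-(q+1)}=r_{n,q}$. $\square$

## Appendix D. Theorem 2

### D.1 Notations

Call $\{x^{(1)}>1/2\}$ the right side and its complement the left side. Each $f_q$ is at least $7/8$ on the right and at most $5/8$ on the left.

A vertex is *wrong* if it lies on the right and outside $A_{3/4}$, or on the left and inside $A_{3/4}$. Each wrong vertex adds at least $1/(64n)$ to $\Delta_n^2$.

A vertex is *low* if $\psi_{3/4}(y_i)\ge\gamma$, where $\gamma=1-\tau$ for the quantile loss and $\gamma=1/2$ for the squared loss. Given the design, vertices are low independently, each with probability at least $c$.

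Let $Q_i$ be the number of left neighbors of $i$ minus the number of right neighbors. Let $e_i$ be the number of wrong neighbors of $i$. Removing one vertex from $A_{3/4}$ cannot decrease (4). Hence every low vertex on the right is either wrong or satisfies

$$2e_i\ge Q_i+\gamma/\lambda. \tag{11}$$

### D.2 Auxiliary lemma for Proof of Theorem 2

A *window* is a ball in $\mathcal X$ of radius $C\varepsilon$ whose center $z$ lies on the hyperplane $\{x^{(1)}=1/2\}$.

**Lemma 8.** *Let $\sqrt K\le J\le K$. In the Poisson model there is an event of probability at least $c$, determined by the data in a window, with the following property. On this event, for every $\lambda$ with $J\le\sqrt K+1/\lambda$, the window contains at least $cJ$ wrong vertices.*

*Proof.* First let $K$ exceed a large constant $K_0$. Define $r\asymp\varepsilon$ by $n\,\mathrm{vol}\,B(0,r)=K$, and take the window to contain $B(z,3r)$.

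Let $\Pi$ be the design in the window. Add an independent Poisson process $\Pi'$, uniform on the left half of $B(z,r/4)$ and of mean size $C_5\sqrt K$. Draw its responses from the model. We claim that the following hold together with probability at least $1/2$.

1. For every ball in the window, and for the left and right parts of every such ball, the number of points of $\Pi$ is within $C_4\sqrt K$ of its mean.
2. The size $N'$ of $\Pi'$ lies between $C_5\sqrt K/2$ and $2C_5\sqrt K$.
3. The slab $B(z,r/4)\cap\{0<x^{(1)}-1/2<c_2rJ/K\}$ contains at least $cJ$ low points of $\Pi$.

For the first property, the sets form a class of bounded VC dimension. For such a class, the expected maximal deviation of the counts of $N$ independent points is $O(\sqrt N)$ (Vershynin, 2018, Section 8.3). The total count in the window is Poisson with mean $O(K)$. So Markov's inequality gives the first property with probability at least $0.9$ for large $C_4$. Once $C_5$ and $c_2$ are fixed, Chebyshev's inequality gives the same for the other two properties if $K_0$ is large.

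Let $x_i$ lie in the slab, and consider the graph that includes the added points. Define $r_\pm$ by

$$n\,\mathrm{vol}\,B(0,r_+)=K+C_4\sqrt K+2,\qquad n\,\mathrm{vol}\,B(0,r_-)=K-N'-C_4\sqrt K.$$

For large $K_0$ we have $r/2\le r_-\le r_+\le5r/4$.

Suppose that $|x_j-x_i|>r_+$. Each of the two balls of radius $|x_j-x_i|$ centered at $x_i$ and at $x_j$ contains a ball of radius $r_+$ inside the window. Each therefore holds at least $K+2$ points, so $i$ and $j$ are not adjacent. This is true whatever the data outside the window are. Hence all neighbors of $i$ lie in $B(x_i,r_+)$, and the number of right neighbors is at most

$$K/2+C\sqrt K+Cc_2J.$$

On the other hand, $B(x_i,r_-)$ holds at most $K$ points, so all of its other points are neighbors of $i$. It contains $\Pi'$. The number of left neighbors is thus at least

$$N'+(K-N')/2-C\sqrt K-Cc_2J.$$

The constants $C$ here do not depend on $C_5$ or $c_2$. Choosing $C_5$ large and $c_2$ small gives $Q_i\ge\sqrt K-\gamma J/2$.

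Let $\mathcal E$ be the event that the window contains $cJ$ low vertices on the right which, for all outside data, have all their neighbors in the window and satisfy this bound on $Q_i$. We have shown that $\mathcal E$ has probability at least $1/2$ under the law of $\Pi\cup\Pi'$. The likelihood ratio of this law with respect to the law of $\Pi$ has second moment

$$\exp\Big\{\frac{C_5^2K}{n\,\mathrm{vol}\,B(0,r/4)/2}\Big\}=\exp(2\cdot4^dC_5^2).$$

By the Cauchy–Schwarz inequality, $\mathcal E$ has probability at least $c$ in the original model.

On $\mathcal E$, either all of these $cJ$ vertices are wrong, or one of them satisfies (11). In the second case

$$2e_i\ge\sqrt K-\gamma J/2+\gamma/\lambda\ge\gamma J/2.$$

Either way, the window contains at least $cJ$ wrong vertices.

Now let $K\le K_0$, so that one wrong vertex suffices. Consider the following event.

- The ball $B(z,\varepsilon)$ contains $K$ left points and one low right point $x_i$.
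- The ball $B(z,10\varepsilon)$ contains no other point.
- Every point of the sphere of radius $12\varepsilon$ around $z$ has at least $K+1$ sample points within distance $\varepsilon$.

Since $n\varepsilon^d=K\le K_0$, this event has probability at least $c$. On it, the $K+1$ central points form a connected component of $G$, and $Q_i=K$. By (11), one of them is wrong. $\square$

### D.3 Proof of Theorem 2

*Part (a).* Since $\varepsilon\le L^{-2}$, there are at least $c\varepsilon^{1-d}\ge cL^2$ disjoint windows. In the Poisson model their events are independent, so w.h.p. a constant fraction of them occur. This holds simultaneously for all $K\le n/L^{2d}$ and all $J=2^j\sqrt K\le K$.

Given $\lambda$, take the largest such $J$ with $J\le\sqrt K+1/\lambda$. There are then at least $cJ\varepsilon^{1-d}=cn\varepsilon J/K$ wrong vertices. This proves (a).

*Part (b).* The error density is bounded, so $m_t(x)\ge-C(f^*(x)-t)_+$. Combine $E_t(A_t)\le0$ with Lemma 4 and $\kappa\ge C_0L^2$. For fixed $t$, w.h.p.

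$$\frac\lambda2\mathrm{cut}(A_t)\le C\sum_i(\theta_i^*-t)_++C\sqrt L\,\varepsilon n.$$

For each standard cube, consider the fraction of its points that lie in $A_t$. Let $\nu_k$ be the average of these fractions over the $k$th layer of cubes in the first coordinate. Two adjacent cubes with fractions $\nu$ and $\nu'$ contribute at least $cK^2|\nu-\nu'|$ cut edges. Since $\lambda K^2\ell^{d-1}\asymp\kappa\varepsilon n$, we get

$$\sum_k|\nu_{k+1}-\nu_k|\le\frac{C}{\kappa\varepsilon n}\sum_i(\theta_i^*-t)_++\frac{C\sqrt L}\kappa. \tag{12}$$

The last term is $o(1)$. Recall that $w^q\le c_*^q\kappa\varepsilon$. Also $w/\varepsilon\ge cL^2$, so the layers are much thinner than $w$.

For $q=1,2$, take $t=q-w$. Then $n^{-1}\sum_i(\theta_i^*-t)_+\le Cw^q$. For small $c_*$, the right side of (12) is at most $1/3$. So either all $\nu_k\ge1/3$ or all $\nu_k\le2/3$.

- In the first case, a constant fraction of the left points have error at least $1/2$.
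- In the second case with $q=1$, a constant fraction of the right points have error at least $w$.
- In the second case with $q=2$, at least $cwn$ points with $x^{(1)}\ge1-w/2$ have error at least $w/2$.

In each case $\Delta_n^2\ge cw^{q+1}$.

For $q=3$, take $t=1$. The right side of (12) is at most $Cc_*^3/w+o(1)$. The right half of the cube contains at least $c/w$ periods of the sine. For small $c_*$, the sequence $\nu_k$ varies by at most $1/3$ on at least half of them.

On such a period, either $\nu_k\ge1/3$ throughout or $\nu_k\le2/3$ throughout. In the first case, consider the points where the sine is below $-1/2$. In the second, consider those where it exceeds $1/2$. At least $cwn$ of these points have error at least $w^2/2$. Summing over the periods gives $\Delta_n^2\ge cw^4$.

The events used here depend on $\lambda$ only through the dyadic number $w$. For $q=1$ they therefore hold simultaneously for all $K$ and $\lambda$.

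*Part (c), for $K\le n/L^{2d}$.* Take $f^*=f_q$. If $d=2$, part (a) gives $\Delta_n^2\ge c\varepsilon/\sqrt K=cn^{-1/2}=cr_{n,q}$.

Let $d\ge3$. If $K<C_0L$ or $\kappa<C_0L^2$, part (a) gives $\Delta_n^2\ge cn^{-1/d}/L^2\ge cr_{n,q}$. Otherwise put $\kappa'=\min\{\kappa,\sqrt K\}$, so that $\varepsilon\ge(\kappa'^2/n)^{1/d}$.

- If $\kappa'^2\le K_q$, part (a) gives $\Delta_n^2\ge c\varepsilon/\kappa'\ge cn^{-1/d}K_q^{1/d-1/2}=cr_{n,q}$.
- If $\kappa'^2>K_q$, then $\kappa\varepsilon\ge K_q^{-q}$, and part (b) gives $\Delta_n^2\ge cK_q^{-(q+1)}=cr_{n,q}$.

*Part (c), for $K>n/L^{2d}$.* Take $f^*=f_1$, and let $A^*$ be the set of right vertices. Since $n^{-1/d}\ge r_{n,q}$, it suffices to rule out $\Delta_n^2\le n^{-1/d}$. Suppose that this inequality holds. Put $v=n^{-1/(3d)}$ and $t=1-v$. Then $A_t$ and $A^*$ differ in at most $vn$ vertices.

W.h.p. we have $\max_i|\psi_t(y_i)|\le C\sqrt L$ and $\sum_{i\in A^*}\psi_t(y_i)\ge-Cvn$. By (G), we also have $\mathrm{cut}(A^*)\ge cK^2$. None of these events involves $\lambda$. They give

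$$0\ge E_t(A_t)\ge\lambda(cK^2-vn^2)-C\sqrt L\,vn.$$

Hence $\lambda n\le CL^{4d+1}v=o(1)$. Then (11) cannot hold, so every low vertex on the right is wrong. W.h.p. there are at least $cn$ such vertices. This gives $\Delta_n^2\ge c$, a contradiction. $\square$

## Appendix E. Theorem 3

*Proof.* Let $\zeta(x)$ be the distance from $x$ to the pieces other than its own. Call $x$ *safe* if

$$\mathrm{dist}(x,\Sigma)\ge M\varepsilon^{2/3}\qquad\text{and}\qquad\zeta(x)\ge C_6\big(\varepsilon\sqrt{L/K}+\varepsilon^{4/3}\big),$$

where $C_6$ is large. The other points have volume at most $C(\varepsilon\sqrt{L/K}+\varepsilon^{4/3})$. By (5),

$$\frac{\varepsilon}{\sqrt K}\le\frac\varepsilon\kappa,\qquad\varepsilon^{4/3}=\Big(\frac\varepsilon\kappa\Big)^{2/3}\{(\kappa\varepsilon)^2\}^{1/3}\le\frac\varepsilon\kappa+(\kappa\varepsilon)^{1+1/q}.$$

Since $\hat f$ is bounded on $\Omega$, the contribution of these points is within the stated bound.

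Fix a safe $x$. Let $N_+$ be the number of its $K$ nearest neighbors that lie in its own piece. We claim that w.h.p.

$$N_+-K/2\ge cK\min\{1,\zeta(x)/\varepsilon\}. \tag{13}$$

If $\zeta(x)>C_1\varepsilon$, this follows from (G). Otherwise $B(x,\varepsilon^{2/3})$ is split. Orient $s=u_d-g(u')$ so that $s(x)>0$. Within distance $C\varepsilon$ of $x$ we have $\zeta\le|s|\le2\zeta$, and $s$ differs from its linearization at $x$ by $O(\varepsilon^{4/3})$. So the piece of $x$ contains every $x+v$ with $|v|\le C\varepsilon$ and $\nabla s(x)\cdot v>-\zeta(x)/2$.

As in the proof of Lemma 5, w.h.p. $\mathcal N_K(x)$ contains all sample points with $V(x_j-x)\le K-\Delta$. This region is symmetric about $x$ and contains $B(x,c\varepsilon)$. Its intersection with the half-space above has expected count at least $K/2+cK\zeta(x)/\varepsilon-C\Delta$. For large $C_6$, Bernstein's inequality gives (13).

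At least $K/2$ neighbors of $x$ have fitted values at least $\hat f(x)$, and at least $K/2$ have fitted values at most $\hat f(x)$. In each group, at least $N_+-K/2$ lie in the piece of $x$, where $|\theta_j^*-f^*(x)|\le C\varepsilon$. By (13),

$$\{\hat f(x)-f^*(x)\}^2\le C\varepsilon^2+\frac CK\max\Big\{1,\frac\varepsilon{\zeta(x)}\Big\}\sum_{j:|x_j-x|\le C_1\varepsilon}(\hat\theta_j-\theta_j^*)^2.$$

For each $j$, the integral of $\max\{1,\varepsilon/\zeta\}$ over the safe points of $B(x_j,C_1\varepsilon)$ is at most $CL\varepsilon^d$. Indeed, if one of these points has $\zeta\le\varepsilon$, then $\zeta\asymp|s|$ on the whole ball, and safe points have $\zeta\ge\varepsilon^{4/3}$.

Integrate over safe $x$ and use $\varepsilon^d/K=1/n$. The result is at most $C\varepsilon^2+CL\cdot\mathrm{MSE}$. By Fubini's theorem, the exceptional events add at most $n^{-2}$ in expectation on $\Omega$. Theorem 1 completes the proof. $\square$
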